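\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Viscosity Dependence of a BFBt Preconditioner\\ for Enclosed Planar Oseen Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of preconditioned GMRES iterations for the steady two-dimensional Oseen equations grows as the viscosity $\nu$ tends to zero. The preconditioner is BFBt with its viscous part replaced by $\nu I$. Inner solves are exact, GMRES is not restarted, and residuals are measured by their pressure gradient. For a Lipschitz, divergence-free wind $b$ that is tangent to the boundary and has $1/|b|$ integrable, we prove that $O(\nu^{-1/2}+\log(1/\varepsilon))$ iterations reach a tolerance $\varepsilon$. This holds for the continuous no-slip problem on smooth domains. It also holds, uniformly in $h\le\nu^{3/4}$, for the free-slip Marker-and-Cell scheme on a square, where the preconditioner is Elman's original one. In both settings the order $\nu^{-1/2}$ is attained, in the worst case over initial residuals and meshes, whenever the wind contains a rigidly rotating core. For the no-slip Marker-and-Cell scheme the upper bound has an additional term $\log^2(1/h)$. The pressure convection--diffusion preconditioner satisfies the same bounds up to a factor $\log(2/\nu)$.

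\medskip\noindent
{\bf Keywords:} saddle-point system; BFBt; least-squares commutator; pressure convection--diffusion; GMRES; Oseen equations; Reynolds number
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the Oseen equations $-\nu\Delta u+b\cdot\nabla u+\nabla p=f$, $\nabla\cdot u=0$, in the saddle-point form
\begin{equation}
\underbrace{\begin{bmatrix}F&C^T\\ C&0\end{bmatrix}}_{\mathcal K}
\begin{bmatrix}u\\ p\end{bmatrix}=\begin{bmatrix}f\\ 0\end{bmatrix},
\qquad F=\nu A+N.
\label{eq:system}
\end{equation}
Here $A$ is the negative vector Laplacian, $N$ is convection by the wind $b$, and $C$ is the negative divergence. Let $S=CF^{-1}C^T$ be the Schur complement and let $\widehat S$ approximate it. Block-triangular preconditioning gives
\begin{equation}
\mathcal M=\begin{bmatrix}F&0\\ C&-\widehat S\end{bmatrix},\qquad
\mathcal M^{-1}\mathcal K=\begin{bmatrix}I&F^{-1}C^T\\ 0&\widehat S^{-1}S\end{bmatrix},
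\label{eq:block}
\end{equation}
so convergence is governed by $\widehat S^{-1}S$.

Write $L=CC^T$. Elman's BFBt method \cite{Elman99}, which later became the least-squares commutator \cite{ehsst}, takes $\widehat S^{-1}=L^{-1}CFC^TL^{-1}$. This expression is linear in $F$. In adapting it to the Stokes--Darcy equations, Greif \cite[Section 4.2]{Greif} separates the viscous term and replaces its contribution by $\nu I$; compare also \cite{CC}. The same step for \eqref{eq:system} yields
\begin{equation}
\widehat S^{-1}=\nu I+L^{-1}CNC^TL^{-1},
\label{eq:bfbt}
\end{equation}
and this is what we call BFBt below. It equals Elman's formula when $CA=LC$, as happens for the Marker-and-Cell (MAC) scheme with free-slip walls. We also treat the pressure convection--diffusion (PCD) preconditioner of Kay, Loghin and Wathen \cite{KLW},
\begin{equation}
\widehat S^{-1}=(\nu L+N_p)L^{-1},
\label{eq:pcd}
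\end{equation}
where $N_p$ is convection on the pressure space.

These methods were designed for small viscosity, but what is known about them in that regime is largely experimental; see \cite{ESWbook}. BFBt is exact for a constant wind and periodic boundary conditions, and in other cases a mild dependence on $\nu$ was observed \cite{Elman99}. For PCD, Elman, Silvester and Wathen \cite{ESW02} found a cluster of eigenvalues together with outliers whose number grows slowly as $\nu$ decreases. The role of boundary conditions is examined in \cite{ET}. The field-of-values bounds of \cite{LW} and the eigenvalue bounds of \cite{OV} degenerate as $\nu\to0$, and the analysis in \cite{CG} requires a small skew-symmetric part. Closest in method is the work of Blechta \cite{BlechtaThesis,Blechta}, who studied PCD through the stability of GMRES under compact perturbations. To our knowledge, the order of growth of the iteration count has not been determined for either preconditioner.

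We address this question for enclosed flows in the plane. In the three settings of Section~\ref{sec:results}, the GMRES residuals for BFBt decay at least like $0.9^k$ after a delay of order
\begin{equation}
n_\nu=\frac1{\sqrt\nu}\int_\Omega\frac{dx}{|b(x)|+\sqrt\nu},
\label{eq:nnu}
\end{equation}
to which $\log^2(1/h)$ is added for the no-slip MAC scheme. If $1/|b|$ is integrable, then $n_\nu=O(\nu^{-1/2})$. Conversely, one rigidly rotating vortex core forces a worst-case delay of order $\nu^{-1/2}$, in the continuous problem and on sufficiently fine meshes.

The starting point is the count of unit eigenvalues in \cite[Section 3.2]{Greif}. There the leading operator is partitioned with respect to ${\rm range}(C^T)$ and ${\rm ker}(C)$, and the rank of an off-diagonal block limits the number of other eigenvalues. For a variable wind that rank is in general large. However, the convective part of the block is a bounded operator, so it matters only on fields that $F$ does not amplify much. Such fields vary slowly along streamlines and oscillate at most about $\nu^{-1/2}$ times across them. Counting them takes the place of counting the rank.

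Section~\ref{sec:results} states the results. The upper bound is proved in Section~\ref{sec:upper}, using estimates whose discrete versions are established in Section~\ref{sec:mac}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conc} lists what remains open.

\section{Setting and main results}\label{sec:results}

Throughout, $0<\nu\le1$ and the wind satisfies
\begin{equation}
|b|\le1,\quad {\rm Lip}(b)\le1,\quad \nabla\cdot b=0\ \text{ in }\Omega,\quad b\text{ tangent to }\partial\Omega.
\label{eq:wind}
\end{equation}
The first two conditions are a normalization. Pressures have mean zero, and $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2$ or its grid analogue. The letter $c$ denotes positive constants that depend only on $\Omega$, unless stated otherwise.

\subsection{Three settings}

\begin{itemize}
\item[(I)] {\em The continuous problem with no-slip walls.} The domain $\Omega\subset\mathbb R^2$ is bounded and connected, with $C^3$ boundary. Velocities lie in $(H^2\cap H^1_0)^2$ and pressures in $H^1$. For $f\in (L^2)^2$, the pressure $\phi=L^{-1}Cf$ is defined by $\ip{\nabla\phi-f}{\nabla\psi}=0$ for all $\psi\in H^1$.
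\item[(II)] {\em The MAC scheme with free-slip walls} on $\Omega=(0,1)^2$, with mesh size $h=1/n\le\nu^{3/4}$, $n\ge2$.
\item[(III)] {\em The MAC scheme with no-slip walls}, with $\Omega$ and $h$ as in (II).
\end{itemize}
The restriction on $h$ is weaker than the resolution condition $h\le\nu$.

In the MAC scheme, pressures are located at cell centers and normal velocities at the midpoints of interior cell faces. We extend all functions by reflection to the torus $(\mathbb R/2\mathbb Z)^2$. Pressures are even in both variables, and the $i$th component of a vector field is odd in $x_i$ and even in the other variable. The extended wind is divergence-free and still has Lipschitz constant at most $1$. Norms on the torus are scaled to agree with those on $\Omega$. On any translate of the grid, put
\[
\partial_iv(x)=\frac{v(x+\frac h2e_i)-v(x-\frac h2e_i)}h,\qquad
M_iv(x)=\frac{v(x+\frac h2e_i)+v(x-\frac h2e_i)}2 .
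\]
Then $C^T=\nabla=(\partial_1,\partial_2)$ and $Cu=-\partial_1u_1-\partial_2u_2$. Let $A_0=-\partial_1^2-\partial_2^2$. In (II), $A=A_0$. In (III) the usual ghost values give $A=A_0+\Gamma$. The diagonal matrix $\Gamma$ has entries $2/h^2$ at the tangential velocities next to a wall and zeros elsewhere.

Let $\beta_i(x)$ be the mean of $b_i$ over the segment of length $h$ centered at $x$ and perpendicular to $e_i$. Then $\partial_1\beta_1+\partial_2\beta_2=0$. Both $N$, componentwise, and $N_p$ are given by the conservative central scheme
\begin{equation}
\begin{aligned}
Nv(x)&=\sum_{i}M_i(\beta_i\partial_iv)(x)\\
&=\frac1{2h}\sum_i\Big[\beta_i(x+\tfrac h2e_i)\,v(x+he_i)-\beta_i(x-\tfrac h2e_i)\,v(x-he_i)\Big].
\end{aligned}
\label{eq:N}
\end{equation}
This operator is skew-symmetric and preserves parity in each variable. In (I), $b\cdot\nabla$ is skew-symmetric on $H^1$ by \eqref{eq:wind}.

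\subsection{Statement of the results}

We apply unrestarted GMRES to $\widehat S^{-1}S$ in the norm $\|C^Tp\|$, with exact solves for $F$ and $L$. Equivalently, GMRES is applied in the norm $\|\cdot\|$ to the operator $W$ on the space $\mathcal G={\rm range}(C^T)$ of gradients defined by $WC^T=C^T\widehat S^{-1}S$. The residuals are denoted by $r_k\in\mathcal G$. The Euclidean norm and the full system \eqref{eq:block} are treated in Corollary~\ref{cor:full}.

\begin{theorem}\label{thm:upper}
Suppose \eqref{eq:wind} holds. For every initial residual and every $k$,
\[
\|r_k\|\le e^{cK}\,0.9^k\,\|r_0\|,
\]
where $K$ is given as follows:
\begin{itemize}
\item $K=n_\nu$ for BFBt in settings {\rm(I)} and {\rm(II)};
\item $K=n_\nu\log(2/\nu)$ for PCD in settings {\rm(I)} and {\rm(II)};
\item in setting {\rm(III)}, $\log^2(1/h)$ is added to these values.
\end{itemize}
In particular, the residual is reduced by a factor $\varepsilon\in(0,1)$ as soon as $k\ge 10\,(cK+\log(1/\varepsilon))$.
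\end{theorem}

If $b$ has finitely many zeros and $|b|$ is bounded below by a multiple of the distance to them, then $1/|b|$ is integrable and $n_\nu=O(\nu^{-1/2})$. The circular vortex $(2x_2(1-x_1^2),-2x_1(1-x_2^2))$ on $(-1,1)^2$, suitably rescaled, is an example. If $b$ also vanishes on the wall, at a rate comparable to the wall distance, then $n_\nu=O(\nu^{-1/2}\log(2/\nu))$.

We say that $b$ has a {\em rigid core} if $b(x)=\omega(x-x_0)^\perp$ on a disc in $\Omega$ with center $x_0$ and radius $R$, where $\omega>0$ and $x^\perp=(-x_2,x_1)$.

\begin{theorem}\label{thm:lower}
Suppose \eqref{eq:wind} holds and $b$ has a rigid core. There is $\gamma>0$, depending only on $R$ and $\omega$, with the following property for both BFBt and PCD. For every $\nu\in(0,1]$ there is an initial residual $r_0\ne0$ such that
\[
\|r_k\|\ge\gamma\|r_0\|\qquad\text{for all }k\le\gamma\nu^{-1/2}.
\]
This holds in setting {\rm(I)}, and in settings {\rm(II)} and {\rm(III)} for all $h$ below a threshold that depends on $\nu$ and $b$.
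\end{theorem}

\begin{corollary}\label{cor:sharp}
Suppose $b$ satisfies \eqref{eq:wind}, has a rigid core, and has $1/|b|$ integrable. Fix a tolerance $0<\varepsilon<\gamma$. In setting {\rm(I)}, the worst-case number of GMRES iterations with BFBt is $\Theta(\nu^{-1/2})$ as $\nu\to0$. The same holds in setting {\rm(II)} for the supremum over $h\le\nu^{3/4}$. For PCD these numbers lie between constant multiples of $\nu^{-1/2}$ and $\nu^{-1/2}\log(2/\nu)$.
\end{corollary}

The corollary follows at once from the two theorems. On the unit disc it applies to $b=x^\perp$. On the square one can take a small multiple of the stream function $\sin\pi x_1\sin\pi x_2$, and cut off the remainder of its quadratic Taylor expansion in a small disc about the center.

\section{The upper bound}\label{sec:upper}

\subsection{Commutator estimates}

Let $Q=C^TL^{-1}C$ be the orthogonal projector onto $\mathcal G$, and let $P=I-Q$. Define $X$ on gradients by $X=QNQ$ for BFBt and by $XC^T\phi=C^TN_p\phi$ for PCD. By \eqref{eq:bfbt} and \eqref{eq:pcd},
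\begin{equation}
Wg=\nu C^TCu+XQu,\qquad u=F^{-1}g .
\label{eq:W}
\end{equation}
Since $g=QFu$, it follows that
\begin{equation}
g-Wg=\nu Zu+(QN-XQ)u,\qquad Z=QA-C^TC .
\label{eq:error}
\end{equation}
The first term comes from the walls and the second from the variation of the wind.

\begin{proposition}\label{prop:basic}
In each setting the following hold for all velocities $u$ and pressures $\phi$, with $\phi\in H^2$ in part {\rm(a)} in setting {\rm(I)}.
\begin{itemize}
\item[\rm(a)] $\|NC^T\phi-C^TN_p\phi\|\le2\|C^T\phi\|$.
\item[\rm(b)] $|\ip{Nu}{Au}|\le2\ip{Au}u$.
\item[\rm(c)] $\|u\|+\|\nabla u\|\le c\ip{Au}u^{1/2}$, $\ \|Qu\|+\|\nabla Qu\|\le c\|Cu\|$, and $\|\phi\|\le c\|C^T\phi\|$.
\item[\rm(d)] $\|Zu\|\le c\|Au\|$. Moreover, on a subspace $V_0$ of codimension $d$,
\[
\|Zu\|^2\le0.7\,\|Au\|^2+c\ip{Au}u .
\]
Here $d=0$ in {\rm(I)} and {\rm(II)}, and $d\le c\log(1/h)$ in {\rm(III)}.
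\end{itemize}
\end{proposition}

\begin{proof}[Proof in setting {\rm(I)}]
For scalar $v\in H^2$ the product rule gives
\begin{equation}
\|\nabla Nv-N\nabla v\|\le2\|\nabla v\|,
\label{eq:comm}
\end{equation}
which is (a). If $u\in H^2\cap H_0^1$, then $Nu\in H^1_0$ because $b$ is tangent to the boundary. By skew-symmetry,
\begin{equation}
\ip{Nu}{Au}=\ip{\nabla Nu}{\nabla u}=\ip{\nabla Nu-N\nabla u}{\nabla u},
\label{eq:NA}
\end{equation}
and (b) follows. Part (c) consists of Poincar\'e inequalities and $H^2$ regularity for the Neumann problem. For (d), note that $Zu=\nabla\nabla\cdot u-Q\Delta u=(P\Delta-\Delta P)u$. Liu, Liu and Pego \cite[Theorem 1]{LLP} proved that on a bounded connected $C^3$ domain, for every $\epsilon>0$ and $u\in (H^2\cap H_0^1)^2$,
\[
\|(\Delta P-P\Delta)u\|^2\le(\tfrac12+\epsilon)\|\Delta u\|^2+c_\epsilon\|\nabla u\|^2 .
\]
Taking $\epsilon=1/5$ gives (d).
\end{proof}

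Settings (II) and (III) are treated in Section~\ref{sec:mac}. We record some consequences. By (a), $\|PNQ\|\le2$, and by skew-symmetry $\|QNP\|\le2$. Hence, for both preconditioners,
\begin{equation}
\|(QN-XQ)u\|\le4\|u\|,\qquad \|NQu\|\le\|Nu\|+4\|u\| .
\label{eq:X}
\end{equation}
Also $\nu\ip{Au}u=\ip{Fu}u$. Expanding $\|Fu\|^2$ and using (b), we obtain
\begin{equation}
\nu^2\|Au\|^2+\|Nu\|^2\le\|Fu\|^2+4\ip{Fu}u\le(\|Fu\|+2\|u\|)^2 .
\label{eq:sep}
\end{equation}

\subsection{A residual bound}

For an injective operator $W$ define
\[
\sigma_j=\sup_{\dim\mathcal E=j}\ \min_{0\ne g\in\mathcal E}\frac{\|Wg-\frac14g\|}{\|Wg\|},
\]
with $\sigma_j=0$ if there is no subspace of dimension $j$. For matrices these are the singular values of $I-\frac14W^{-1}$. The next inequality is due to Blechta \cite[Lemma 4.3]{Blechta}, who builds on Moret \cite{Moret}. We include a proof that uses only injectivity.

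\begin{lemma}\label{lem:gmres}
$\|r_k\|\le\sigma_1\cdots\sigma_k\|r_0\|$.
\end{lemma}

\begin{proof}
If $r_0,\dots,W^kr_0$ are dependent, then $W$ is a bijection of their span and $r_k=0$. Otherwise let $Y=(r_0,\dots,W^{k-1}r_0)$, and let ${\rm vol}$ denote the volume spanned by a list of vectors. Since $\|r_k\|$ is the distance from $r_0$ to the span of $WY$, column operations give
\[
\|r_k\|\,{\rm vol}(WY)={\rm vol}(r_0,WY)={\rm vol}(r_0,WY-\tfrac14Y)\le\|r_0\|\,{\rm vol}(WY-\tfrac14Y).
\]
The map $Wg\mapsto Wg-\frac14g$ on the span of $WY$ has singular values at most $\sigma_1,\dots,\sigma_k$. It therefore multiplies volume by at most their product.
\end{proof}

\subsection{Fields that vary slowly along streamlines}

The condition $\|\nabla v\|\le\Lambda\|v\|$ alone allows a space of dimension of order $\Lambda^2$. A bound on the derivative along the wind removes one factor of $\Lambda$ wherever the wind is not small.

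\begin{lemma}\label{lem:count}
Let $\tau\ge1$, and let $\mathcal E$ be a finite-dimensional space of $H^1$ vector fields, or of MAC vector fields, on which
\[
\|v\|+\|\nabla v\|\le\Lambda\|v\|,\qquad\|Nv\|\le\tau\|v\| .
\]
In the MAC case assume also that $h^2\Lambda^3\le\tau$. Then
\[
\dim\mathcal E\le c\,\Lambda\tau\int_\Omega\frac{dx}{|b|+\Lambda^{-1}} .
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal E\ne\{0\}$, so that $\Lambda\ge1$.

\smallskip\noindent{\em Reduction to a local estimate.}
Cut $\Omega$, or the torus in the MAC case, into cells $B$ by a square lattice of spacing $\delta\le1$, with $2/\delta$ an integer. Let $\Pi$ replace each component by its mean on each cell. The Poincar\'e inequality on squares gives
\[
\|v-\Pi v\|\le c\delta(\|v\|+\|\nabla v\|).
\]
In (I) it is applied to an $H^1(\mathbb R^2)$ extension of $v$. Choose $\delta$ comparable to $1/\Lambda$ so that the right-hand side is at most $\|v\|/2$ on $\mathcal E$.

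Let $m_B\le1$ be the maximum of $\|v\|_{L^2(B)}^2$ over unit vectors $v\in\mathcal E$. The range of $\Pi$ has an orthonormal basis with at most two members per cell, each supported in its cell. The projection onto $\mathcal E$ of a member supported in $B$ has squared norm at most $m_B$. For an orthonormal basis $(v_i)$ of $\mathcal E$ we thus have
\begin{equation}
\tfrac34\dim\mathcal E\le\sum_i\|\Pi v_i\|^2\le2\sum_Bm_B .
\label{eq:trace}
\end{equation}
Fix $x_B\in B$ and put $a=|b(x_B)|$. We claim that
\begin{equation}
m_B\le\frac{c\tau\delta}{a+\delta}.
\label{eq:local}
\end{equation}
Since $|b|+\delta\le c(a+\delta)$ on $B$, the claim bounds the contribution of the full squares to \eqref{eq:trace} by $c\tau\delta^{-1}\int_\Omega(|b|+\delta)^{-1}$. In (I) there are at most $c/\delta$ other cells, and the integral is at least $|\Omega|/2$. So \eqref{eq:local} implies the lemma.

The claim is trivial if $a\le100\delta$. It is also trivial if $h>\delta$, since then $\tau\delta\ge\delta^3\Lambda^3\ge1/c$. We exclude these cases.

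\smallskip\noindent{\em A multiplier.}
We use a positive-commutator argument. Choose an index $i$ and a sign such that $\pm b_i(x_B)\ge a/\sqrt2$. Let $\vartheta$ be the function $\pm(x-x_B)_i/(4\delta)$, truncated to $[-1,1]$. Let $\zeta$ be a cutoff with values in $[0,1]$ and Lipschitz constant $8/a$, equal to $1$ for $|x-x_B|\le a/8$ and to $0$ for $|x-x_B|\ge a/4$. Set $\chi=\zeta\vartheta$. For $|x-x_B|\le a/4+\delta$ we have $\pm b_i\ge a/3$ and $|b|\le2a$. Consequently,
\[
|\chi|\le1,\qquad b\cdot\nabla\chi\ge-16\ \text{ everywhere},\qquad b\cdot\nabla\chi\ge\frac a{12\delta}\ \text{ on }B .
\]
In (I), the identity $\int(b\cdot\nabla\chi)|v|^2=-2\ip{Nv}{\chi v}$ now gives $am_B/(12\delta)\le16+2\tau$, which proves \eqref{eq:local}.

\smallskip\noindent{\em The MAC case.}
For each component, \eqref{eq:N} gives
\[
-2\sum_x\chi(x)v(x)\,Nv(x)=\sum_{j}\sum_x(\beta_j\partial_j\chi)(x+\tfrac h2e_j)\,v(x)\,v(x+he_j).
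\]
We have $\partial_j\chi=M_j\zeta\,\partial_j\vartheta+M_j\vartheta\,\partial_j\zeta$. Hence $-16\le\beta_j\partial_j\chi\le c/\delta$ on every grid edge. On the edges in direction $i$ with an endpoint in $B$, moreover, $\beta_i\partial_i\chi\ge a/(12\delta)$. Now write
\[
v(x)v(x')=\tfrac12\big(v(x)^2+v(x')^2\big)-\tfrac12\big(v(x)-v(x')\big)^2 .
\]
For a unit vector $v\in\mathcal E$ this yields
\[
\frac a{12\delta}\|v\|_{L^2(B)}^2\le32+2\tau+ch^2\delta^{-1}\Lambda^2\le c\tau ,
\]
and \eqref{eq:local} follows again.
\end{proof}

We will use the lemma only with $\Lambda\le c\nu^{-1/2}$. Then $h^2\Lambda^3\le c$, so the extra MAC hypothesis holds after $\tau$ is multiplied by a constant. The conclusion becomes
\begin{equation}
\dim\mathcal E\le c\sqrt\nu\,\Lambda\tau\,n_\nu .
\label{eq:count}
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

For $g\in\mathcal G$ write $u=F^{-1}g$, $w=Qu$ and $y=Wg$. Note that
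\begin{equation}
\nu\ip{Au}u=\ip gu=\ip gw .
\label{eq:energy}
\end{equation}

\smallskip\noindent{\em Injectivity.}
For BFBt, \eqref{eq:W} and skew-symmetry give
\begin{equation}
\ip yw=\nu\|Cu\|^2 .
\label{eq:coercive}
\end{equation}
For PCD, write $w=C^T\phi$. Then $y=C^T\psi$ with $\psi=\nu Cu+N_p\phi$, and $\ip\psi\phi=\nu\|w\|^2$. In either case Proposition~\ref{prop:basic}(c) gives
\begin{equation}
\|w\|\le c\nu^{-1}\|y\| .
\label{eq:w}
\end{equation}
Together with \eqref{eq:energy}, this shows that $W$ is injective.

\smallskip\noindent{\em Contraction up to a lower-order term.}
Let $\mathcal G_0=\{g\in\mathcal G:u\in V_0\}$, which has codimension at most $d$ in $\mathcal G$. For $g\in\mathcal G_0$, Proposition~\ref{prop:basic}(d), \eqref{eq:sep} and \eqref{eq:energy} give
\[
\|\nu Zu\|^2\le0.7(\|g\|+2\|u\|)^2+c\|g\|\|u\| .
\]
By \eqref{eq:error}, \eqref{eq:X} and Young's inequality,
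\begin{equation}
\|g-y\|^2\le\tfrac34\|g\|^2+c_1\|u\|^2,\qquad\text{and hence}\qquad\|g\|\le c(\|y\|+\|u\|).
\label{eq:key}
\end{equation}
Here $c_1$ depends only on $\Omega$. The identity
\[
\|y-\tfrac14g\|^2-\tfrac34\|y\|^2=\tfrac14\big(\|g-y\|^2-\tfrac34\|g\|^2\big)
\]
then shows that $\|y-\frac14g\|^2\le\frac34\|y\|^2+c_1\|u\|^2$.

Let $D(s)$ be the supremum of the dimensions of the finite-dimensional subspaces of $\mathcal G_0$ on which $\|y\|\le s\|u\|$. Every subspace of $\mathcal G$ of dimension $d+j$ meets $\mathcal G_0$ in dimension at least $j$. If $j>D(s)$, this intersection contains a vector with $\|u\|<\|y\|/s$. Therefore
\begin{equation}
\sigma_{d+j}^2\le\tfrac34+c_1s^{-2}\qquad\text{whenever }j>D(s).
\label{eq:sigma}
\end{equation}

\smallskip\noindent{\em The number of large $\sigma_j$.}
Fix $s_0\ge1$ with $c_1s_0^{-2}\le0.06$. If $g\in\mathcal G_0$ and $\|y\|\le s_0\|u\|$, then \eqref{eq:key} and \eqref{eq:sep} give
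\begin{equation}
\|g\|\le c\|u\|,\qquad\|Nu\|\le c\|u\| .
\label{eq:slow}
\end{equation}
By \eqref{eq:energy}, also $\|u\|+\|\nabla u\|\le c\nu^{-1/2}\|u\|$. Applying \eqref{eq:count} to the fields $u$, we get $D(s_0)\le cn_\nu$. Since $n_\nu\ge|\Omega|/2$, there is an integer $m$ with $1\le m\le cn_\nu$ such that
\begin{equation}
\sigma_{d+j}\le0.9\qquad\text{for }j>m .
\label{eq:tail}
\end{equation}
It remains to bound the first $d+m$ values.

\smallskip\noindent{\em Their size for BFBt.}
We show that
\begin{equation}
D(s)\le cs^{1/8}n_\nu\qquad\text{for }0<s\le1 .
\label{eq:Ds}
\end{equation}
Let $\|y\|\le s\|u\|$ on a finite-dimensional space $\mathcal E\subset\mathcal G_0$, so that \eqref{eq:slow} holds there. Diagonalize the quadratic form $\|w\|^2$ with respect to $\|u\|^2$. This splits $\mathcal E=\mathcal E_1\oplus\mathcal E_2$, with $\|w\|\le s^{1/4}\|u\|$ on $\mathcal E_1$ and $\|w\|\ge s^{1/4}\|u\|$ on $\mathcal E_2$.

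On $\mathcal E_1$, \eqref{eq:energy} gives $\nu\ip{Au}u\le cs^{1/4}\|u\|^2$. So \eqref{eq:count} applies to the fields $u$ with $\Lambda=cs^{1/8}\nu^{-1/2}$ and $\tau=c$.

On $\mathcal E_2$ the map $g\mapsto w$ is injective. By \eqref{eq:coercive}, $\nu\|Cu\|^2\le s\|u\|\|w\|\le s^{3/4}\|w\|^2$. By \eqref{eq:X} and \eqref{eq:slow}, $\|Nw\|\le cs^{-1/4}\|w\|$. In view of Proposition~\ref{prop:basic}(c), \eqref{eq:count} applies to the fields $w$ with $\Lambda=cs^{3/8}\nu^{-1/2}$ and $\tau=cs^{-1/4}$.

Both dimensions are thus at most $cs^{1/8}n_\nu$, which proves \eqref{eq:Ds}. After enlarging $m$ by a constant factor, we have $D(s)\le ms^{1/8}$. For $j\le m$, take $s=(j/2m)^8$ in \eqref{eq:sigma} to obtain $\sigma_{d+j}\le c(m/j)^8$. As $m^m/m!\le e^m$,
\[
\prod_{j=1}^m\max(1,\sigma_{d+j})\le e^{cm}.
\]

\smallskip\noindent{\em Their size for PCD.}
On $\mathcal G_0$, \eqref{eq:energy}, \eqref{eq:w} and \eqref{eq:key} give
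\[
\nu\|u\|^2\le c(\|y\|+\|u\|)\,\nu^{-1}\|y\| .
\]
Hence $\|u\|\le c\nu^{-2}\|y\|$, and $\sigma_{d+1}\le c\nu^{-2}$ by \eqref{eq:sigma}. The same product is now at most $e^{cm\log(2/\nu)}$.

\smallskip\noindent{\em The first $d$ values.}
These occur only in (III). There $\|g\|\le ch^{-1}\ip{Au}u^{1/2}$. So \eqref{eq:energy} and \eqref{eq:w} give $\|g\|\le ch^{-2}\nu^{-2}\|y\|\le ch^{-5}\|y\|$ on all of $\mathcal G$. Thus $\sigma_1\le ch^{-5}$, and the first $d$ values contribute a factor of at most $e^{c\log^2(1/h)}$.

\smallskip
Combining these bounds with \eqref{eq:tail}, we find
\begin{equation}
\sigma_1\cdots\sigma_k\le e^{cK}0.9^k\qquad\text{for all }k .
\label{eq:product}
\end{equation}
Lemma~\ref{lem:gmres} completes the proof. \qed

\section{Application: the Marker-and-Cell discretization}\label{sec:mac}

We now prove Proposition~\ref{prop:basic} in settings (II) and (III), and then return to the full system.

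\subsection{Estimates on the torus}

Each $\beta_i$ has Lipschitz constant at most $1$, so the commutator $[\partial_j,\beta_i]$ has norm at most $1$. By \eqref{eq:N},
\[
\partial_jNv-N\partial_jv=\sum_iM_i[\partial_j,\beta_i]\partial_iv .
\]
This proves \eqref{eq:comm} for every periodic grid function, and hence (a). In (II), part (b) follows from \eqref{eq:NA}. To obtain (b) in (III), extend both velocity components oddly in both variables instead. Then $A$ becomes the periodic five-point Laplacian. The values of $Nu$ in $\Omega$ do not change, because $\beta_i=0$ on the walls perpendicular to $e_i$. So \eqref{eq:NA} applies again.

Part (c) follows from $A\ge A_0$, the Poincar\'e inequality for periodic grid functions of mean zero, and the Fourier identity $\|\nabla\nabla\phi\|=\|L\phi\|$. Finally, $CA_0=LC$, and so $QA_0=C^TC$. Thus $Z=0$ in (II), which proves (d) there. In (III) we have $Z=Q\Gamma$.

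\subsection{No-slip walls}

The estimate of \cite{LLP} does not extend to domains with corners \cite{CP}. We show that on the grid it suffices to impose $O(\log n)$ linear conditions. Write
\[
Zu=\xi_1+\xi_2,\qquad\xi_1=Q\Gamma(u_1,0),\qquad\xi_2=Q\Gamma(0,u_2).
\]

\smallskip\noindent{\em A pair of opposite walls.}
Expand $u_1$ in terms $\sin(k\pi x_1)v(x_2)$, where $1\le k<n$ and $v\in\mathbb R^n$ is symmetric ($+$) or antisymmetric ($-$) about $x_2=1/2$. Terms with different labels $(k,\pm)$ remain orthogonal after applying $A$, and also after applying $Q\Gamma$. It is therefore enough to consider one term.

Let $\lambda=4\sin^2(k\pi/2n)$ and $e=(1,0,\dots,0,\pm1)^T$. Let $T_N$ and $T_D$ be the matrix ${\rm tridiag}(-1,2,-1)$ with its first and last diagonal entries changed to $1$ for $T_N$ and to $3$ for $T_D$. On the term in question, $h^2A$ acts as $\lambda+T_D$, and $h^2\Gamma$ maps $v$ to $(e^Tv)e$. Since $\|Qf\|^2=\ip{L^{-1}Cf}{Cf}$,
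\[
\frac{\|\xi_1\|^2}{\|Au_1\|^2}
=\frac{\lambda\,(e^Tv)^2\,e^T(\lambda+T_N)^{-1}e}{|(\lambda+T_D)v|^2}
\le\varrho:=\lambda\,e^T(\lambda+T_N)^{-1}e\;|(\lambda+T_D)^{-1}e|^2 .
\]
Define $z\in(0,1)$ by $\lambda=(1-z)^2/z$. Put $t=\pm z^n$ and $f_j=z^{j-1}\pm z^{n-j}$ for $1\le j\le n$. Direct calculation gives
\begin{align*}
(\lambda+T_N)f&=(z^{-1}-1)(1-t)\,e, & e^Tf&=2(1+t/z),\\
(\lambda+T_D)f&=(z^{-1}+1)(1+t)\,e, & |f|^2&=2\,\frac{1-t^2}{1-z^2}+\frac{2nt}z .
\end{align*}
Therefore
\[
\varrho=\frac{4z^2}{(1+z)^3}\cdot\frac{(1+t/z)\big(1-t^2+nt(z^{-1}-z)\big)}{(1-t)(1+t)^2}.
\]
The first factor is increasing in $z$ on $(0,1]$ and so is at most $1/2$. From $\sinh(\frac12\log z^{-1})=\sin(k\pi/2n)$ we get
\[
z^{-1}\le6,\qquad|t|\le\exp(-k),\qquad n(z^{-1}-z)\le9k .
\]
The second factor is thus bounded, and it tends to $1$ as $k\to\infty$, uniformly in $n>k$. The same calculation applies to $u_2$, so $\|Zu\|\le c\|Au\|$.

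Furthermore, there is an absolute constant $k_0$ such that $\varrho\le0.55$ for $k\ge k_0$. Impose $e^Tv=0$ on all terms with $k<k_0$, in both components. Under these conditions, of which there are at most $4k_0$,
\begin{equation}
\|\xi_1\|^2+\|\xi_2\|^2\le0.55\,\|Au\|^2 .
\label{eq:walls}
\end{equation}

\smallskip\noindent{\em Adjacent walls.}
The field $\xi_1$ lies in the span $\mathcal X_1$ of the orthonormal vectors $\xi_{1,k}^\pm$ obtained by normalizing $Q(\sin(k\pi x_1)e,0)$. Define $\mathcal X_2$ and $\xi_{2,l}^\pm$ by exchanging the coordinates. Let $g_{kl}$ be the normalized discrete gradient of $\cos(k\pi x_1)\cos(l\pi x_2)$, for $0\le k,l<n$ and $(k,l)\ne(0,0)$. These fields form an orthonormal basis of $\mathcal G$, and the corresponding eigenvalue of $L$ is comparable to $k^2+l^2$.

The expansion of $\xi_{1,k}^\pm$ contains only those $g_{kl}$ with the same $k$ and with $l$ even ($+$) or odd ($-$). Up to a common normalizing factor, the squared coefficients are comparable to
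\[
\frac{\cos^2(l\pi/2n)}{k^2+l^2}.
\]
The sum of these numbers over $l$ of the given parity is at least $1/(ck)$, as the terms with $l\le\max(1,k/2)$ show. Hence
\[
\ip{\xi_{1,k}^\pm}{g_{kl}}^2\le\frac{ck}{k^2+l^2},\qquad
\ip{\xi_{2,l}^\pm}{g_{kl}}^2\le\frac{cl}{k^2+l^2}.
\]
The expansions of $\xi_{1,k}^\pm$ and $\xi_{2,l}^{\pm}$, with any choice of the two signs, share at most the vector $g_{kl}$. So the orthogonal projection from $\mathcal X_1$ to $\mathcal X_2$ has squared Frobenius norm at most
\[
c\sum_{k,l=1}^{n-1}\frac{kl}{(k^2+l^2)^2}\le c\log n .
\]
At most $c\log n$ of its singular values exceed $1/4$. Require $\xi_1$ to be orthogonal to the corresponding right singular vectors. Then $|\ip{\xi_1}{\xi_2}|\le\frac14\|\xi_1\|\|\xi_2\|$, and \eqref{eq:walls} gives
\[
\|Zu\|^2\le\tfrac54\big(\|\xi_1\|^2+\|\xi_2\|^2\big)\le0.7\,\|Au\|^2 .
\]
In total we have imposed at most $c\log n$ linear conditions on $u$. This completes the proof of Proposition~\ref{prop:basic}. \qed

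\subsection{Eigenvalues and the full system}

Part (i) below gives a quantitative bound for the kind of outliers observed in \cite{ESW02}.

\begin{corollary}\label{cor:full}
Consider setting {\rm(II)} or {\rm(III)}, with \eqref{eq:wind} and with $K$ as in Theorem~\ref{thm:upper}.
\begin{itemize}
\item[\rm(i)] All but at most $cK$ eigenvalues of $\mathcal M^{-1}\mathcal K$, counted with algebraic multiplicity, lie in the disc that has the real interval $[5/39,5]$ as a diameter.
\item[\rm(ii)] GMRES applied to $\mathcal M^{-1}\mathcal K$ in the Euclidean norm reduces any initial residual by a factor $\varepsilon\in(0,1)$ within $c\,(K+\log(1/h)+\log(1/\varepsilon))$ iterations.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:block}, the eigenvalues other than $1$ are those of $W$. The disc in (i) is $\{\mu:|1-1/(4\mu)|\le0.95\}$. If $k$ eigenvalues lie outside it, Weyl's product inequality and \eqref{eq:product} give $0.95^k\le e^{cK}0.9^k$. This proves (i).

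For (ii), let $(v,p)$ be the initial residual and put $\mathcal T=\mathcal M^{-1}\mathcal K$. Let $q$ be the $k$th GMRES polynomial for $W$ and $C^Tp$, and put $p_k=q(\widehat S^{-1}S)p$. Then
\[
(I-\mathcal T)\,q(\mathcal T)\begin{bmatrix}v\\ p\end{bmatrix}
=\begin{bmatrix}-F^{-1}C^Tp_k\\ (I-\widehat S^{-1}S)p_k\end{bmatrix}.
\]
The norms of $F^{-1}$, $C$, $L^{-1}$, $N$ and $N_p$ are at most $ch^{-2}$. By Theorem~\ref{thm:upper}, the right-hand side therefore has norm at most $h^{-c}e^{cK}0.9^k\|p\|$. The polynomial $(1-z)q(z)$ is admissible at step $k+1$, and (ii) follows.
\end{proof}

\section{The lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by constructing a residual whose first $m$ Krylov vectors are supported inside the core, with $m$ of order $\nu^{-1/2}$. The rest of the flow then has no effect on the iteration. We may assume that $x_0=0$ and $R\le1/2$. In Sections~\ref{sec:radial} and~\ref{sec:slow}, constants depend only on $R$ and $\omega$.

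\subsection{Radial pressures}\label{sec:radial}

Consider setting (I). Put $T=-(\nu/\omega)\Delta$ and $\nabla^\perp=(-\partial_2,\partial_1)$. Let $\psi$ be smooth, radial and compactly supported in the core. Then
\[
N_p\psi=0,\qquad N\nabla\psi=\omega\nabla^\perp\psi,\qquad N\nabla^\perp\psi=-\omega\nabla\psi .
\]
It follows that the field
\begin{equation}
u=\omega^{-1}(\nabla T\psi-\nabla^\perp\psi)
\label{eq:uradial}
\end{equation}
satisfies $Fu=\nabla(1+T^2)\psi$ and $Qu=\omega^{-1}\nabla T\psi$. For both preconditioners $XQu=0$, so \eqref{eq:W} gives
\[
W\nabla(1+T^2)\psi=\nabla T^2\psi .
\]
Let $\varphi$ be a function of the same kind and take $r_0=\nabla(1+T^2)^m\varphi$. Then
\begin{equation}
W^jr_0=\nabla p_j,\qquad p_j=T^{2j}(1+T^2)^{m-j}\varphi,\qquad0\le j\le m .
\label{eq:krylov}
\end{equation}
Let $\rho$ be the modulus of the Fourier variable, and set
\[
t(\rho)=\frac{\nu\rho^2}\omega,\qquad\mu(\rho)=\frac{t^2}{1+t^2},\qquad
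J(\rho)=\frac{\rho^3}{2\pi}(1+t^2)^{2m}\,\widehat\varphi(\rho)^2 .
\]
By Plancherel's theorem, every real polynomial $q$ of degree at most $m$ satisfies
\begin{equation}
\|q(W)r_0\|^2=\int_0^\infty q(\mu(\rho))^2J(\rho)\,d\rho .
\label{eq:planch}
\end{equation}

\subsection{A slowly converging residual}\label{sec:slow}

\noindent{\em Choice of $\varphi$.}
Fix a smooth radial probability density $\eta$ with compact support in the open unit disc. There is an absolute constant $c_0>0$ such that
\begin{gather*}
|\widehat\eta(s)|\le(1+c_0s^2)^{-1}\quad(s\ge0),\\
\widehat\eta(s)\ge1-s^2/4\ge e^{-s^2/2}\quad(0\le s\le1).
\end{gather*}
The first bound holds because $\widehat\eta$ has a nondegenerate maximum at $0$, has modulus less than $1$ elsewhere, and decays rapidly. Define
\[
\widehat\varphi_0(\rho)=\sum_{i\ge0}8^{-i}\,\widehat\eta(2^{-i}R\rho/4)^2,\qquad
\widehat\varphi(\rho)=\widehat\varphi_0(\rho)\,\widehat\eta(a\rho)^{2m},\qquad a=\frac R{4m}.
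\]
The $i$th term of $\varphi_0$ is supported in $|x|\le R/2$ and has $H^1$ norm at most $c2^{-i}$. Thus $\varphi_0\in H^1$, and $\varphi$ is smooth, radial and compactly supported in the core. The term with $\rho\le2^i<2\rho$ shows that $\widehat\varphi_0(\rho)\ge\rho^{-3}/c$ for $\rho\ge1$.

Suppose that
\begin{equation}
\nu m^2/\omega\le\min(c_0R^2/16,\ 1/12).
\label{eq:m}
\end{equation}
Then $t\le c_0a^2\rho^2$, and so $(1+t^2)^m\widehat\eta(a\rho)^{2m}\le1$. Consequently,
\begin{equation}
\|r_0\|\le\|\nabla\varphi_0\|\le c .
\label{eq:r0}
\end{equation}
For $1\le\rho\le2m$ we have $a\rho\le1$ and $2ma^2\rho^2\le\rho/16$. Hence
\begin{equation}
J(\rho)\ge c^{-1}\rho^{-3}e^{-\rho/16}\qquad(1\le\rho\le2m).
\label{eq:J}
\end{equation}

\smallskip\noindent{\em Interpolation.}
Let $q(0)=1$ and $\deg q<m$. For $\theta\in[1,2]$, Lagrange interpolation at the nodes $\mu_j=\mu(\theta j)$, $1\le j\le m$, gives $1=\sum_j\ell_jq(\mu_j)$, where
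\[
|\ell_j|=\prod_{i\ne j}\frac{\mu_i}{|\mu_i-\mu_j|}
=\big(1+t(\theta j)^2\big)^{m-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}.
\]
We bound the three factors on the right in turn. By \eqref{eq:m}, the first is at most $\exp(16(\nu/\omega)^2m^4j)\le e^{j/8}$. The second equals $2(m!)^2/((m-j)!(m+j)!)$, which is at most $2$. The third is at most $2^{1-j}$, by its factors with $i<j$. Thus $|\ell_j|\le4e^{-j/2}$.

By the Cauchy--Schwarz inequality and \eqref{eq:J},
\[
1\le\Big(\sum_j\frac{\ell_j^2}{J(\theta j)}\Big)\sum_jq(\mu_j)^2J(\theta j)\le c\sum_jq(\mu(\theta j))^2J(\theta j).
\]
Integrate over $\theta\in[1,2]$ and use $\sum_{\rho/2\le j\le\rho}1/j\le2$. By \eqref{eq:planch}, this gives $1\le c\|q(W)r_0\|^2$. With \eqref{eq:r0} we conclude that $\|r_k\|\ge\|r_0\|/c$ for all $k<m$.

Take the largest $m$ allowed by \eqref{eq:m}. If $\gamma$ is small enough, then either $\gamma\nu^{-1/2}<1$ and there is nothing to prove, or $m>\gamma\nu^{-1/2}$. This proves Theorem~\ref{thm:lower} in setting (I).

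\subsection{Passage to the MAC scheme}

Fix $\nu$, $m$ and the functions $p_j$ of \eqref{eq:krylov}, which do not depend on $\Omega$. In this subsection the constants in $O(\cdot)$ may depend on these data but not on $h$. The operator $T$ is still the differential operator. We write $\nabla_h$ and $\nabla_h^\perp$ for difference quotients of samples taken at cell centers and at cell vertices, respectively. All other operators are those of (II) or (III).

For $j<m$, let $\psi=T^{2j}(1+T^2)^{m-j-1}\varphi$. Following \eqref{eq:uradial}, set
\[
u_h=\omega^{-1}(\nabla_hT\psi-\nabla_h^\perp\psi).
\]
Since $C\nabla_h^\perp=0$, we have $Qu_h=\omega^{-1}\nabla_hT\psi$. For small $h$ the wind is linear on all stencils that meet the support of $\psi$. Taylor expansion then gives
\begin{gather*}
Fu_h=\nabla_hp_j+O(h),\qquad\nu C^TCu_h=\nabla_hp_{j+1}+O(h),\\
N\nabla_hT\psi=\omega\nabla_h^\perp T\psi+O(h),\qquad N_pT\psi=O(h^2).
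\end{gather*}
The last two relations show that $XQu_h=O(h)$ for BFBt and for PCD, respectively.

By Proposition~\ref{prop:basic}(c) and (d), \eqref{eq:X} and \eqref{eq:sep}, the operator $(\nu C^TC+XQ)F^{-1}$ is bounded on all vector fields, uniformly in $h$. Its restriction to $\mathcal G$ is $W$. Hence $W\nabla_hp_j=\nabla_hp_{j+1}+O(h)$, and by induction
\[
W^j\nabla_hp_0=\nabla_hp_j+O(h),\qquad0\le j\le m .
\]
The Gram matrix of these vectors converges to that of $\nabla p_0,\dots,\nabla p_m$, which is nonsingular by \eqref{eq:planch} and \eqref{eq:J}. The GMRES residual norms are continuous functions of a nonsingular Gram matrix. For $k<m$ they therefore converge, as $h\to0$, to the values bounded below in Section~\ref{sec:slow}. Replacing $\gamma$ by $\gamma/2$ completes the proof of Theorem~\ref{thm:lower}. \qed

\begin{remark}
The proof bounds $\|q(W)r_0\|$ from below for every polynomial $q$ with $q(0)=1$ and degree less than $m$. Replacing GMRES by another iteration that draws its corrections from the same Krylov spaces therefore cannot remove the delay.
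\end{remark}

\section{Concluding remarks}\label{sec:conc}

In the settings considered here, a small viscosity delays the convergence of GMRES with BFBt or PCD, while the bound on the subsequent rate does not depend on $\nu$. For winds with a rigid core and integrable $1/|b|$, the worst-case delay of BFBt has the exact order $\nu^{-1/2}$ in settings (I) and (II).

Several questions are left open. We have no useful estimate of the mesh threshold in Theorem~\ref{thm:lower}. In setting (III) that theorem therefore does not separate the term $n_\nu$ from the term $\log^2(1/h)$, and we do not claim matching bounds there. We also do not know whether the factor $\log(2/\nu)$ is needed for PCD. With no-slip walls, Elman's unmodified formula differs from \eqref{eq:bfbt} by $\nu L^{-1}C\Gamma C^TL^{-1}$ and is not covered. Inflow and outflow boundaries, three dimensions, finite elements on unstructured meshes and inexact inner solves each require further estimates. So does the double saddle-point system obtained by coupling the Oseen equations to a Darcy region.

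\begin{thebibliography}{99}

\bibitem{BlechtaThesis} J.~Blechta. {\em Towards efficient numerical computation of flows of non-Newtonian fluids}. PhD thesis, Charles University, 2019.

\bibitem{Blechta} J.~Blechta. Stability of linear GMRES convergence with respect to compact perturbations. {\em SIAM J. Matrix Anal. Appl.}, 42, 2021. arXiv:2005.12960.

\bibitem{CC} J.~Cahouet and J.-P.~Chabard. Some fast 3D finite element solvers for the generalized Stokes problem. {\em Internat. J. Numer. Methods Fluids}, 8:869--895, 1988.

\bibitem{CG} H.~Chen and C.~Greif. GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin. arXiv:2505.07156, 2025.

\bibitem{CP} E.~Cozzi and R.~L.~Pego. On optimal estimates for the Laplace--Leray commutator in planar domains with corners. {\em Proc. Amer. Math. Soc.}, 139, 2011.

\bibitem{Elman99} H.~C.~Elman. Preconditioning for the steady-state Navier--Stokes equations with low viscosity. {\em SIAM J. Sci. Comput.}, 20:1299--1316, 1999.

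\bibitem{ehsst} H.~Elman, V.~E.~Howle, J.~Shadid, R.~Shuttleworth, and R.~Tuminaro. Block preconditioners based on approximate commutators. {\em SIAM J. Sci. Comput.}, 27:1651--1668, 2006.

\bibitem{ESW02} H.~C.~Elman, D.~J.~Silvester, and A.~J.~Wathen. Performance and analysis of saddle point preconditioners for the discrete steady-state Navier--Stokes equations. {\em Numer. Math.}, 90:665--688, 2002.

\bibitem{ESWbook} H.~C.~Elman, D.~J.~Silvester, and A.~J.~Wathen. {\em Finite Elements and Fast Iterative Solvers}. Oxford University Press, second edition, 2014.

\bibitem{ET} H.~C.~Elman and R.~S.~Tuminaro. Boundary conditions in approximate commutator preconditioners for the Navier--Stokes equations. {\em Electron. Trans. Numer. Anal.}, 35:257--280, 2009.

\bibitem{Greif} C.~Greif. A BFBt preconditioner for double saddle-point systems. arXiv:2601.18520, 2026.

\bibitem{KLW} D.~Kay, D.~Loghin, and A.~Wathen. A preconditioner for the steady-state Navier--Stokes equations. {\em SIAM J. Sci. Comput.}, 24:237--256, 2002.

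\bibitem{LLP} J.-G.~Liu, J.~Liu, and R.~L.~Pego. Stability and convergence of efficient Navier--Stokes solvers via a commutator estimate. {\em Comm. Pure Appl. Math.}, 60:1443--1487, 2007. The earlier version, arXiv:math/0502549, has the constant $\frac23+\epsilon$, which also suffices here.

\bibitem{LW} D.~Loghin and A.~J.~Wathen. Analysis of preconditioners for saddle-point problems. {\em SIAM J. Sci. Comput.}, 25:2029--2049, 2004.

\bibitem{Moret} I.~Moret. A note on the superlinear convergence of GMRES. {\em SIAM J. Numer. Anal.}, 34:513--516, 1997.

\bibitem{OV} M.~A.~Olshanskii and Y.~V.~Vassilevski. Pressure Schur complement preconditioners for the discrete Oseen problem. {\em SIAM J. Sci. Comput.}, 29:2686--2704, 2007.

\end{thebibliography}

\end{document}
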